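# Near-Optimal Smooth Strongly Convex Optimization through Arbitrarily Delayed Fusion Centers

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study consensus optimization when $N$ nodes communicate through fusion centers that may be late, lose or duplicate messages, change their members, or disappear. Progress is measured in *epochs*, the successive periods in which flooding could carry news from every node to every other. The nodes have labels and know $N$, and one of them coordinates. We show that any such network can emulate a global fusion center. A deterministic protocol sums $N$ integer vectors exactly in $O(\log N)$ epochs. Each message holds $O(\log N)$ vectors, a header of $O(N\log^2N)$ bits, and a counter. Consequently, a smooth strongly convex sum with known parameters and condition number $\kappa$ is minimized to small accuracy $\epsilon$ in $O(\sqrt\kappa\log N\log(1/\epsilon))$ epochs. On every delivery schedule, for $\kappa\ge4$ and high dimension, this is within $O(\log N)$ of the best deterministic oracle algorithm with unlimited messages. If the local costs are convex and $\kappa$ is defined by the sum of their smoothness constants, randomization makes the $\log N$ term additive. Given a secret shared by the nodes, the summation protocol also withstands any number of Byzantine fusion centers. Finally, linear summation schemes with few vectors per message need $\Omega(\log N)$ epochs, and broadcasting fusion centers must send $\Omega(N)$ bits in the worst case.

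## I. INTRODUCTION

Many estimation and learning tasks ask a network to minimize a sum of costs, each known to one node. With a global *fusion center* (FC), the communication is simple: the FC adds one vector from each node and returns the total [2]. Such an FC needs a link to every node, and the computation stops if it fails. Ma, Nikolakopoulos and Giannakis [1] therefore replace it by many local FCs, dedicated or virtual. Their hybrid consensus ADMM (H-CADMM) converges linearly, at a rate bounded in terms of the spectrum of a fixed hypergraph.

That analysis requires every FC to answer every member in every iteration. We ask how much of the power of a global FC remains when the local FCs promise nothing, except that information eventually gets through.

The obstacle is double counting. A node does not know which route will work, so its vector must travel along all of them. An FC cannot forward $N$ separate vectors, so it must combine them. Each vector then arrives with an unpredictable multiplicity, mixed with the others. Correcting the multiplicities later does not obviously help, because the corrections are multiplied in the same way.

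Our approach is to work modulo a power of two. A correction that arrives an *odd* number of times multiplies the remaining error by an even number, and after logarithmically many such events the error is zero. It is thus enough to keep multiplicities odd, which takes only logarithmically many combinations per message.

### A. Our Contributions

Throughout, the nodes are labeled and know $N$, node 1 coordinates, and time is counted in epochs (Section II).

(i) A deterministic protocol computes exact sums of integer vectors in $O(\log N)$ epochs on every schedule. A message carries $O(\log N)$ vectors and $O(N\log^2N)$ further bits, besides a counter (Theorem 1). No clocks, delay bounds, bidirectional links or persistent links are needed.

(ii) For a smooth strongly convex sum with known parameters, this gives the accelerated rate of a global FC, slowed down by $O(\log N)$ (Theorem 2). For convex local costs, with $\kappa$ based on the sum of the local smoothness constants, a randomized variant replaces $\sqrt\kappa\log N$ by $\sqrt\kappa+\log N$ (Theorem 3).

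(iii) If the nodes share a secret random string, Theorems 1 and 2 hold with high probability against any number of Byzantine FCs. Epochs are then defined by the honest FCs (Theorem 4).

(iv) On *every* schedule, deterministic or zero-respecting oracle algorithms need $\Omega(\sqrt\kappa\log(1/\epsilon))$ epochs for $\kappa\ge4$ and high dimension, whatever their message size (Theorem 5).

(v) Both overheads in (i) are needed in the worst case. Deterministic linear summation schemes with polylogarithmically many vectors per message take $\Omega(\log N)$ epochs (Theorem 6). Accurate averaging requires broadcasting FCs to send $\Omega(N)$ bits, even for scalars (Theorem 7).

### B. Related Work

Optimal rates on fixed networks were found in [3], following lower bounds for a global FC in [4]. Asynchronous ADMM has been analyzed under random activations [5] and under bounded delays [6]. Asynchronous gradient tracking converges linearly on a fixed digraph with bounded delays [7].

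On time-varying digraphs, Push-DIGing [8] needs out-degrees to be known, and its worst-case bound is exponential in $N$. For undirected graphs that are connected in every round, the optimal gossip complexity is $\chi\sqrt\kappa\log(1/\epsilon)$, with $\chi$ the worst graph condition number [9]. Better dependence on $\chi$ is possible with a persistent connected subgraph [10] or slow variation [11]. These results restrict the schedule and do not bound the time by its flooding time.

The closest model is that of Topley and Krishnamurthy [12]. They study averaging under arbitrary directed, delayed signals, and obtain asymptotic convergence with messages that carry an estimate and its $N$ coefficients. Flooding time is a standard yardstick for dynamic networks [13]. Duplicate-insensitive sketches [14], [15] attain it, but their size grows as $1/\epsilon^2$. Network coding [16], [17] delivers all $N$ vectors, so it must pass $N$ vectors through any bottleneck. Polling a few nodes per epoch and applying a finite-sum method [18] takes about $N+\sqrt{N\kappa}$ epochs, up to logarithms. We know of no earlier method in this model whose vectors per message and epochs per digit of accuracy are both subpolynomial in $N$.

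Several tools are borrowed. Coefficient headers come from network coding [16], and our covers are a special case of Haeupler's projection analysis [17]. The gain of one binary digit per correction recalls $p$-adic lifting [19]. Modular quantization appears in [20]. The outer iterations are Nesterov's method [21] and a form of loopless Katyusha [18], [22]. The authentication tags follow [23]. Theorem 5 adapts the chain of [21], [4], [3] and the resisting oracle of [24]. Theorem 7 is in the spirit of [25] and uses a cycle promise as in [26].

### C. Outline and Notation

Section II describes the model. Section III develops the summation protocol, and Section IV applies it to optimization. Section V treats Byzantine FCs, Section VI gives the lower bounds, and Section VII concludes.

**Notation.** Bold letters denote vectors and matrices, $\mathbf e_i$ is a unit coordinate vector, and $\|\cdot\|$ is the Euclidean norm. We write $[N]:=\{1,\dots,N\}$ and $\nu:=\lceil\log_2N\rceil$, with $N\ge2$. The integers modulo $M$ form $\mathbb Z_M$, and $\operatorname{rd}(\cdot)$ rounds entrywise to a nearest integer.

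## II. PRELIMINARIES

The nodes seek the minimizer $\mathbf x^\star$ of

$$F(\mathbf x):=\sum_{i=1}^Nf_i(\mathbf x),\qquad \mathbf x\in\mathbb R^l \tag{1}$$

where only node $i$ has access to $f_i$.

### A. Schedules and epochs

A *station* is a node or an FC. There may be any number of FCs, and they hold no data. At each time $t=0,1,\dots$, a station processes the finitely many messages just delivered to it, and then fixes one outgoing message. Local computation is not charged.

A *schedule* is a set of deliveries $(u,s)\to(v,t)$ with $s<t$. Such a delivery means that $v$ receives at time $t$ the message that $u$ fixed at time $s$. A message may be delivered any number of times, including zero, and its sender is not told. Our protocols never read the time, and an adversary may build the schedule while watching them run.

Write $(u,s)\leadsto(v,t)$ if a possibly empty sequence of deliveries and waiting steps leads from $u$ at time $s$ to $v$ at time $t$. Set $t_0:=0$ and

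$$t_{n+1}:=\min\{t:\ (i,t_n)\leadsto(j,t)\ \text{ for all }i,j\in[N]\}. \tag{2}$$

The $n$-th *epoch* ends at $t_n$. Only nodes appear as endpoints in (2), so an FC may vanish forever.

On a fixed hypergraph of diameter $\Delta$ whose links deliver in every time step, $t_n=2\Delta n$. On a time-varying digraph in which flooding always takes at most $D$ rounds, $t_n\le Dn$.

### B. Assumptions

**Assumption 1** (Connectivity). Every $t_n$ is finite.

**Assumption 2** (Global cost). Each $f_i$ is differentiable. The sum $F$ is $\sigma$-strongly convex and has an $L$-Lipschitz gradient. The nodes know $\sigma$, $L$ and a positive bound $R\ge\|\mathbf x^\star\|$.

Assumption 1 is in force throughout, and $\kappa:=L/\sigma$. The next assumption is needed only for Theorem 3.

**Assumption 3** (Local costs). Each $f_i$ is convex with an $L_i$-Lipschitz gradient. The constants $L_i>0$ are known, and $L=\sum_iL_i$.

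## III. A VIRTUAL GLOBAL FUSION CENTER

### A. Problem formulation

Node $i$ holds $\mathbf b_i\in\{0,\dots,2^w-1\}^l$, and all nodes want $\sum_i\mathbf b_i$. This task is repeated, and the inputs of one sum may depend on the earlier results.

Write every entry of $\mathbf b_i$ in base $2^\nu$, and collect the $l\lceil w/\nu\rceil$ digits in a vector $\mathbf d_i$. A sum of $N$ digits is smaller than

$$M:=4^\nu .$$

Hence $\sum_i\mathbf d_i$ modulo $M$ determines $\sum_i\mathbf b_i$. All vector arithmetic in this section is over $\mathbb Z_M$.

Node 1 keeps an accumulator $\mathbf s$ and a *residual* $\mathbf r\in\mathbb Z_M^N$ such that

$$\mathbf s+\sum_ir_i\mathbf d_i=\sum_i\mathbf d_i . \tag{3}$$

It starts from $\mathbf s=\mathbf 0$ and $\mathbf r=\mathbf 1$, and drives $\mathbf r$ to zero in *phases*. Within a phase $\mathbf r$ is fixed, and a *packet* is a pair $(\mathbf c,\mathbf p)$ with

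$$\mathbf c\in\mathbb Z_M^N,\qquad \mathbf p=\sum_ic_ir_i\mathbf d_i . \tag{4}$$

A sum of packets is a packet. Since $M$ is even, parity is well defined in $\mathbb Z_M$. The *cover* of a list of packets is the set of indices $i$ for which some packet in the list has $c_i$ odd.

**Lemma 1.** *Let a finite list of packets have cover $C$.*

*(a) For any nonnegative weights on $C$, some sublist has a sum whose coefficients are odd on at least half of the total weight.*

*(b) There are at most $\nu+1$ sums of sublists whose cover is exactly $C$.*

*Proof.* (a) Scan the packets in order, keeping a running sum. Let $C_j$ be the set of indices whose last odd coefficient occurs in packet $j$. These sets partition $C$. Adding packet $j$ flips every parity on $C_j$, and later packets leave those parities unchanged. Add it or omit it so that at least half of the weight of $C_j$ is odd.

(b) Apply (a) repeatedly, with weight one on the indices not yet covered and zero elsewhere. Their number halves at least each time, and $N/2^{\nu+1}<1$. No sum is odd outside $C$. $\square$

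### B. Algorithm

The message of a station consists of an *announcement* and at most $\nu+1$ packets. The announcement contains the phase number, the residual of that phase, and the last completed sum. Only node 1 creates announcements.

---

**Algorithm 1:** Exact fusion

At time 0, node 1 opens phase 1. All other stations start in phase 0 with no packets. Whenever a station receives messages, it does the following.

F1. Among these messages and its own, it keeps those with the largest phase number. It adopts their announcement and pools their packets.

F2. If it is node $i$ and the phase is new to it, it *joins* the phase by adding the packet $(\mathbf e_i,r_i\mathbf d_i)$. In the first phase of a sum, it first computes $\mathbf d_i$.

F3. It shortens the pool to at most $\nu+1$ packets by Lemma 1(b).

F4. If it is node 1 and its cover is $[N]$, it chooses $(\mathbf c,\mathbf p)$ by Lemma 1(a) with weights $\omega(r_i)$, and sets

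$$\mathbf s\leftarrow\mathbf s+\mathbf p,\qquad r_i\leftarrow(1-c_i)r_i\quad(i\in[N]). \tag{5}$$

After every $8\nu$ phases, it decodes the sum from $\mathbf s$ and resets $\mathbf s=\mathbf 0$, $\mathbf r=\mathbf 1$. In either case it opens the next phase.

To open a phase, node 1 issues its announcement, discards all packets, and performs F2.

---

The weights in F4 are

$$\omega(r):=(\text{additive order of }r\text{ in }\mathbb Z_M)-1 .$$

Thus $0\le\omega(r)<M$, and $\omega(r)=0$ only for $r=0$.

**Example 1.** Let $N=3$, so that $M=16$. Suppose one FC hears nodes 1 and 2, another hears nodes 2 and 3, and node 1 applies (5) with $\mathbf c=(1,2,1)$. The residual becomes $(0,-1,0)$. If every later correction from node 2 is counted three times, its residual runs through $2,-4,8,-16$. Over the reals this diverges. In $\mathbb Z_{16}$ it has reached zero.

### C. Key relations

**Lemma 2.** *Every node joins a phase before node 1 closes it. A phase opened by time $t_n$ is closed by time $t_{n+2}$.*

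*Proof.* Until node $i$ joins a phase, every packet of that phase has $c_i=0$. This gives the first claim.

Suppose $(u,s)\leadsto(v,t)$. By F1 and F3, either the phase of $v$ at time $t$ exceeds that of $u$ at time $s$, or the phases agree and the cover of $v$ contains that of $u$.

Suppose now that a phase opened by time $t_n$ is not closed by time $t_{n+2}$. No later phase exists up to that time. Since $(1,t_n)\leadsto(i,t_{n+1})$, each node $i$ is in this phase at time $t_{n+1}$, and its cover contains $i$. Since $(i,t_{n+1})\leadsto(1,t_{n+2})$, the cover of node 1 at time $t_{n+2}$ is $[N]$. Then F4 closes the phase, a contradiction. $\square$

**Lemma 3.** *Update (5) preserves (3), and it leaves at most $3/4$ of the total weight $\sum_i\omega(r_i)$.*

*Proof.* The first claim follows from (4). Multiplication in $\mathbb Z_M$ never increases additive order, so no weight increases. If $c_i$ is odd, then $1-c_i$ is even. As $M$ is a power of two, the order of a nonzero $r_i$ then drops to at most half its value, and so does $\omega(r_i)$. By Lemma 1(a), such indices carry at least half of the total weight. $\square$

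**Theorem 1.** *On every schedule, Algorithm 1 gives the exact $k$-th sum to node 1 by time $t_{16\nu k}$, and to all nodes by time $t_{16\nu k+1}$. Apart from the phase number, a message has at most*

$$2(\nu+2)\big[\,l(w+\nu)+\nu N\,\big]\ \text{ bits.} \tag{6}$$

*Proof.* The total weight starts below $NM\le8^\nu$. Since $(3/4)^8<1/8$, Lemma 3 brings it below one after $8\nu$ phases. Then $\mathbf r=\mathbf 0$, and (3) shows that $\mathbf s$ is correct.

By Lemma 2 and induction, phase $p$ closes by time $t_{2p}$, and all nodes join phase $p+1$ by time $t_{2p+1}$. No node skips a phase, so every node receives the sums in order.

A message contains at most $\nu+2$ elements of $\mathbb Z_M^N$, of $2\nu N$ bits each. It also contains at most $\nu+1$ payloads and one completed sum, of at most $2l(w+\nu)$ bits each. $\square$

*Remark 1.* Theorem 1 applies to any method that uses its global FC only to add quantized vectors, such as centralized consensus ADMM in finite precision. Node 1 needs no special links, and its messages are no longer than those of other stations. When $l\ge N$, the header accounts for at most half of (6).

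## IV. CONVERGENCE RATE ANALYSIS

All nodes run the same accelerated recursion on the same received data, so their iterates agree. Let $\theta:=1/\sqrt{2\kappa}$ and $\beta\in[0,1]$. Given an *anchor* $\mathbf a^k$ and a gradient estimate $\mathbf g^k$, the recursion is

$$\mathbf y^k=\frac{(1-\beta)\mathbf x^k+\beta\mathbf a^k+\theta\mathbf v^k}{1+\theta} \tag{7a}$$

$$\mathbf x^{k+1}=\mathbf y^k-\frac{\mathbf g^k}{2L},\qquad \mathbf v^{k+1}=(1-\theta)\mathbf v^k+\theta\mathbf y^k-\frac\theta\sigma\mathbf g^k \tag{7b}$$

with $\mathbf x^0=\mathbf v^0=\mathbf a^0=\mathbf 0$. Define

$$V_k:=F(\mathbf x^k)-F(\mathbf x^\star)+\frac\sigma2\|\mathbf v^k-\mathbf x^\star\|^2$$

$$D_k:=F(\mathbf a^k)-F(\mathbf y^k)-\nabla F(\mathbf y^k)^\top(\mathbf a^k-\mathbf y^k).$$

Note that $V_0\le LR^2$.

**Lemma 4.** *Let Assumption 2 hold, and fix $\mathbf x^k,\mathbf v^k,\mathbf a^k$.*

*(a) If $\mathbb E\,\mathbf g^k=\nabla F(\mathbf y^k)$ and $\mathbb E\|\mathbf g^k-\nabla F(\mathbf y^k)\|^2\le\frac23\beta LD_k$, then*

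$$\mathbb E\,V_{k+1}\le(1-\theta)\big[V_k+\beta\big(F(\mathbf a^k)-F(\mathbf x^k)\big)\big].$$

*(b) Adding a vector $\boldsymbol\eta$ to $\mathbf g^k$ changes $\sqrt{V_{k+1}}$ by at most $\|\boldsymbol\eta\|/\sqrt L$.*

*Proof.* See Appendix A. $\square$

### A. Linear rate of convergence

Set

$$R_k:=\Big(1-\frac\theta4\Big)^kR,\qquad \delta_k:=\frac{\theta LR_k}{2N\sqrt l},\qquad w:=\big\lceil\log_2(10\kappa N\sqrt l)\big\rceil .$$

---

**Algorithm 2:** Accelerated descent with exact fusion

For $k=0,1,\dots$, with $\beta=0$:

1. Node $i$ submits $\operatorname{rd}(\nabla f_i(\mathbf y^k)/\delta_k)$ modulo $2^w$ to Algorithm 1.
2. Each node reduces the entries of the sum modulo $2^w$ to $[-2^{w-1},2^{w-1})$, and multiplies by $\delta_k$ to obtain $\mathbf g^k$.
3. Each node applies (7).

---

**Theorem 2.** *Under Assumption 2, on every schedule, all nodes know $\mathbf x^k$ by time $t_{16\nu k+1}$, and*

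$$\|\mathbf x^k-\mathbf x^\star\|\le\sqrt{2\kappa}\,R\,\exp\Big(-\frac{k}{6\sqrt\kappa}\Big). \tag{8}$$

*Computing $\mathbf x^k$ takes $k$ gradients per node. Messages obey (6), with $w$ independent of the accuracy.*

*Proof.* The timing follows from Theorem 1. We prove $V_k\le LR_k^2$ by induction.

This bound places $\mathbf x^k$ and $\mathbf v^k$, and hence $\mathbf y^k$, within $\sqrt{2\kappa}R_k=R_k/\theta$ of $\mathbf x^\star$. Every entry of $\sum_i\operatorname{rd}(\nabla f_i(\mathbf y^k)/\delta_k)$ therefore has magnitude at most

$$\frac{LR_k}{\theta\delta_k}+\frac N2=4\kappa N\sqrt l+\frac N2<2^{w-1}.$$

So step 2 recovers this integer vector, however large its individual terms are. It follows that

$$\|\mathbf g^k-\nabla F(\mathbf y^k)\|\le\frac{N\sqrt l\,\delta_k}2=\frac{\theta LR_k}4 .$$

Lemma 4 now gives

$$\sqrt{V_{k+1}}\le\Big(1-\frac\theta2\Big)\sqrt LR_k+\frac\theta4\sqrt LR_k=\sqrt LR_{k+1}.$$

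Finally, $\theta/4\ge1/(6\sqrt\kappa)$ yields (8). $\square$

### B. Making the logarithm additive

An exact sum costs $O(\nu)$ epochs, whereas collecting $O(\nu)$ individual vectors costs two. Variance reduction balances the two operations.

In a *polling phase*, node 1 announces $3\nu$ indices, and each named node replies with one vector of $w$-bit integers. Stations forward all replies they have seen, together with an $N$-bit list of the nodes known to have joined. Node 1 closes the phase when its list is full. Its next announcement includes the replies and its random choices. Lemma 2 holds for such phases, with lists in place of covers.

---

**Algorithm 3:** Accelerated descent with fusion and polling

Set $\beta=1/\nu$ and fix a resolution $\delta$. For $k=0,\dots,K-1$:

1. If $k=0$ or the anchor has just been reset, obtain $\mathbf h=\sum_i\operatorname{rd}(\nabla f_i(\mathbf a^k)/\delta)$ modulo $2^w$ as in Algorithm 2.
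2. Node 1 draws $3\nu$ independent indices, choosing $i$ with probability $L_i/L$, and polls them for $\operatorname{rd}\big(\frac{L}{L_i\delta}[\nabla f_i(\mathbf y^k)-\nabla f_i(\mathbf a^k)]\big)$ modulo $2^w$.
3. Using representatives in $[-2^{w-1},2^{w-1})$, apply (7) with $\mathbf g^k=\delta(\mathbf h+\text{mean of the replies})$.
4. With probability $1/\nu$, node 1 resets the anchor to $\mathbf a^{k+1}=\mathbf x^k$. Otherwise $\mathbf a^{k+1}=\mathbf a^k$.

---

**Theorem 3.** *Let Assumptions 2 and 3 hold, with $0<\epsilon\le R$ and $0<\alpha<1$. There are $K$, $\delta$ and $w=O(\log\frac{Nl\kappa R}{\alpha\epsilon})$ such that, on every schedule, $\|\mathbf x^K-\mathbf x^\star\|\le\epsilon$ with probability at least $1-\alpha$. The expected number of epochs until all nodes know $\mathbf x^K$ is*

$$O\Big((\sqrt\kappa+\log N)\log\frac{2\kappa\nu R}{\alpha\epsilon}\Big).$$

*The message size is of the order of (6).*

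*Proof.* See Appendix B. $\square$

## V. UNTRUSTED FUSION CENTERS

Now let some FCs be *Byzantine*: they see all traffic and may send arbitrary messages to the nodes. All nodes are honest, and honest FCs receive messages only from nodes. Epochs are defined using only the deliveries among nodes and honest FCs.

The nodes share a secret random string. For each phase it supplies, independently, two uniform matrices $\mathbf A,\mathbf B$ over $\mathbb Z_M$ with $\lambda$ rows, and a random function from announcements to $\lambda$-bit strings. An announcement is tagged with the value of this function. A packet is tagged with

$$\boldsymbol\tau=\mathbf A\mathbf p+\mathbf B\mathbf c. \tag{9}$$

Nodes discard any message that contains a wrong tag. Honest FCs add tags whenever they add packets, for which they need no key.

**Theorem 4.** *In this setting, with any number of Byzantine FCs, the timing and accuracy guarantees of Theorems 1 and 2 hold with probability at least $1-Z2^{-\lambda}$ for as long as the nodes have checked at most $Z$ tags.*

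*Proof.* See Appendix C. $\square$

No honest majority is required. It suffices that the honest FCs satisfy Assumption 1.

## VI. FUNDAMENTAL LIMITS

### A. Epochs are the right measure on every schedule

An *oracle algorithm* learns about $f_i$ only through value, gradient and proximal queries made at node $i$. Its messages are unlimited, and we count its outputs as queries. It is *zero-respecting* if every query point is supported on coordinates that were nonzero in some oracle answer in the causal past of that query. Algorithms 2 and 3 are zero-respecting.

**Theorem 5.** *Fix any schedule, $n\ge1$, $L>\sigma>0$ and $R>0$. Consider an oracle algorithm that is either*

*(a) deterministic and limited to $Q$ queries per node before time $t_n$, with $l\ge4n+NQ$; or*

*(b) zero-respecting and possibly randomized, with $l\ge4n$.*

*There are strongly convex quadratic costs satisfying Assumption 2 for which every output $\mathbf x$ produced before time $t_n$ obeys*

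$$\|\mathbf x-\mathbf x^\star\|\ge\frac R{\sqrt2}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2n}. \tag{10}$$

*If the schedule is invariant under time shifts, the costs also satisfy Assumption 3.*

*Proof.* See Appendix D. $\square$

*Remark 2.* For $\kappa\ge4$ and small $\epsilon$, (10) forces $\Omega(\sqrt\kappa\log(R/\epsilon))$ epochs, even if the schedule is known in advance. Theorem 2 is thus optimal up to $O(\log N)$ on each schedule. If also $\kappa\ge\nu^2$, Theorem 3 is optimal up to a constant among zero-respecting methods on each fixed hypergraph. This includes the case of a reliable global FC.

### B. Linear fusion needs logarithmically many epochs

Let $\mathbb K$ be a field or a ring $\mathbb Z_M$ with any $M\ge2$. In a *linear scheme* over $\mathbb K$, a message has at most $m$ payloads and unlimited control information, which does not depend on the input vectors. Every payload and output is a linear combination of the station's own input and its received payloads. The scalar coefficients are determined by the control information. Algorithm 1 is a linear scheme for the digits, with $m=\nu+2$.

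A *two-FC schedule* proceeds in rounds of two time steps. First, each node is heard by one or both of two FCs. Then both FCs are heard by all nodes. Each round is one epoch, and the FCs may be replaced between rounds.

**Theorem 6.** *Let $\Gamma=M$ if $\mathbb K=\mathbb Z_M$, and otherwise let $\Gamma=N+1$. Suppose that*

$$N-1\ge50\cdot20^n\,mn\ln\Gamma .$$

*For every deterministic linear scheme, there is a two-FC schedule on which node 1 cannot form the sum after $n$ epochs.*

*Proof.* See Appendix E. $\square$

Thus the $O(\log N)$ epochs of Theorem 1 cannot be improved in order by such schemes, even with $N^{0.99}$ payloads per message.

### C. The header cannot be removed

Consider the scalar costs $f_i(x)=\frac12(x-o_i)^2$ used in the tests of [1], with $o_i\in\{0,1\}$.

**Theorem 7.** *Consider any randomized algorithm in which each FC broadcasts a $B$-bit message per round. Suppose that, for all inputs and all two-FC schedules, the output of node 1 after $n$ epochs has error below $1/(2N)$ with probability at least $2/3$. Then $nB\ge N/10-2$.*

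*Proof.* See Appendix F. $\square$

Hence the term linear in $N$ in (6) is necessary, up to logarithms, for reaching this accuracy in polylogarithmically many epochs.

## VII. CONCLUSION AND FUTURE WORK

Local FCs can be arbitrarily unreliable and still do the work of a global one, provided that the nodes remain connected over time. The price is a logarithmic number of epochs per sum, a logarithmic number of vectors per message, and a header nearly linear in $N$.

Three questions remain. Theorem 6 concerns exact summation, so it does not decide whether the factor $\log N$ in Theorem 2 is needed for optimization. We also do not know whether linear schemes over the reals can match Theorem 1. Finally, our protocols wait for every node, and permanent node failures would call for a different objective.

## APPENDIX A
## PROOF OF LEMMA 4

Translate so that $\mathbf x^\star=\mathbf 0$ and $F(\mathbf x^\star)=0$, and drop the index $k$. Put $\mathbf G=\nabla F(\mathbf y)$, $\mathbf u=(1-\theta)\mathbf v+\theta\mathbf y$ and $\tilde{\mathbf x}=(1-\beta)\mathbf x+\beta\mathbf a$. Let $s^2$ be the variance of $\mathbf g$.

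(a) Smoothness and $\theta^2/\sigma=1/(2L)$ give

$$\mathbb E\,F(\mathbf x^{k+1})\le F(\mathbf y)-\frac{\|\mathbf G\|^2}{2L}+\frac{\|\mathbf G\|^2+s^2}{8L}$$

$$\mathbb E\,\frac\sigma2\|\mathbf v^{k+1}\|^2=\frac\sigma2\|\mathbf u\|^2-\theta\mathbf G^\top\mathbf u+\frac{\|\mathbf G\|^2+s^2}{4L}.$$

By (7a), $\theta\mathbf u=(1-\theta)(\mathbf y-\tilde{\mathbf x})+\theta\mathbf y$. Convexity and strong convexity then yield

$$F(\mathbf y)-\theta\mathbf G^\top\mathbf u\le(1-\theta)\big[(1-\beta)F(\mathbf x)+\beta F(\mathbf a)-\beta D_k\big]-\frac{\theta\sigma}2\|\mathbf y\|^2 .$$

Also $\|\mathbf u\|^2\le(1-\theta)\|\mathbf v\|^2+\theta\|\mathbf y\|^2$. Add these relations. The net coefficient of $\|\mathbf G\|^2$ is negative, and the variance term satisfies

$$\frac{3s^2}{8L}\le\frac{\beta D_k}4\le(1-\theta)\beta D_k$$

because $\theta\le1/\sqrt2$. This proves (a).

(b) Smoothness and $\|\nabla F\|^2\le2LF$ imply $F(\mathbf z+\mathbf d)\le(\sqrt{F(\mathbf z)}+\sqrt{L/2}\,\|\mathbf d\|)^2$ for all $\mathbf z,\mathbf d$. So $\sqrt{F(\mathbf x^{k+1})}$ changes by at most $\|\boldsymbol\eta\|/\sqrt{8L}$. The term $\sqrt{\sigma/2}\,\|\mathbf v^{k+1}\|$ changes by at most $\|\boldsymbol\eta\|/\sqrt{4L}$. The triangle inequality in $\mathbb R^2$ completes the proof.

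## APPENDIX B
## PROOF OF THEOREM 3

Set $\gamma=(2/\theta+\nu)^{-1}$ and

$$\delta=\frac{\gamma\epsilon\sqrt{\alpha\sigma L}}{8N\sqrt l},\qquad K=\Big\lceil\frac2\gamma\ln\frac{6\sqrt{\nu\kappa}\,R}{\epsilon\sqrt\alpha}\Big\rceil .$$

The iterates do not depend on the schedule. We first analyze them with unbounded integers.

*One step without rounding.* The estimate $\mathbf g^k$ is unbiased. Its variance is at most

$$\frac1{3\nu}\sum_i\frac L{L_i}\|\nabla f_i(\mathbf y^k)-\nabla f_i(\mathbf a^k)\|^2\le\frac{2LD_k}{3\nu}$$

by the standard inequality for smooth convex functions [21, Thm. 2.1.5]. Hence Lemma 4(a) applies. Normalize $F(\mathbf x^\star)=0$, and put

$$\zeta=1-\theta+\frac{\theta\nu}2\ge\frac12,\qquad \Psi_k=V_k+\zeta F(\mathbf a^k).$$

Conditionally on the past, $\mathbb E\,F(\mathbf a^{k+1})=(1-\beta)F(\mathbf a^k)+\beta F(\mathbf x^k)$. Since $\zeta\beta=(1-\theta)\beta+\theta/2$, we get

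$$\mathbb E\,\Psi_{k+1}\le(1-\theta)\frac\sigma2\|\mathbf v^k-\mathbf x^\star\|^2+\Big(1-\frac\theta2\Big)F(\mathbf x^k)+\Big(\zeta-\frac\theta2\Big)F(\mathbf a^k).$$

The right side is at most $(1-\gamma)\Psi_k$, because $\theta/2\ge\gamma\max\{1,\zeta\}$.

*Rounding.* Rounding changes $\mathbf g^k$ by at most $N\sqrt l\,\delta$. Let $\psi_k=\sqrt{\mathbb E\Psi_k}$. Lemma 4(b) and Minkowski's inequality give

$$\psi_{k+1}\le\Big(1-\frac\gamma2\Big)\psi_k+\frac{\gamma\epsilon\sqrt{\alpha\sigma}}8 .$$

As $\Psi_0\le(1+\zeta/2)LR^2\le2\nu LR^2$, it follows that

$$\psi_k\le e^{-\gamma k/2}\sqrt{2\nu L}\,R+\frac{\epsilon\sqrt{\alpha\sigma}}4 . \tag{11}$$

Thus $\psi_K\le\epsilon\sqrt{\alpha\sigma}/2$. By Markov's inequality, $\|\mathbf x^K-\mathbf x^\star\|>\epsilon$ has probability at most $\alpha/2$.

*Word length.* By (11), $\mathbb E\Psi_k\le4\nu LR^2$. With probability at least $1-\alpha/2$, therefore, $\Psi_k\le8K\nu LR^2/\alpha$ for all $k<K$. On this event $\mathbf x^k,\mathbf v^k,\mathbf a^k,\mathbf y^k$ lie within $\rho:=R\sqrt{32K\nu\kappa/\alpha}$ of $\mathbf x^\star$. The entries of $\mathbf h$ and of all replies then have magnitude at most $2L\rho/\delta+N$. This is bounded by a polynomial in $N,l,\kappa,R/\epsilon$ and $1/\alpha$. Choosing $2^{w-1}$ above this bound makes the actual and unbounded computations coincide on the event.

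*Time.* Each poll takes at most two epochs, and each sum at most $16\nu$. The expected number of sums is at most $1+K/\nu$. The expected total is at most $18K+16\nu+1$ epochs, which is $O(K)$ since $K\ge\nu$.

## APPENDIX C
## PROOF OF THEOREM 4

Call a tagged announcement *genuine* if node 1 has issued it. Call a tagged packet genuine if it is a linear combination of the tagged packets already created in step F2 of its phase.

Consider an ideal execution in which nodes accept exactly the messages whose items are all genuine. All accepted packets satisfy (4) and involve only nodes that have joined. Extra packets of this kind can only enlarge a cover. So Lemmas 2 and 3, and hence Theorems 1 and 2, hold in the ideal execution.

The real execution agrees with the ideal one until a non-genuine item passes its check. It suffices to bound the probability of this by $2^{-\lambda}$ for each check in the ideal execution.

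An announcement that has not been issued has an unseen uniform tag, so the bound holds for announcements. For packets, let $\mathbf p_i=r_i\mathbf d_i$. The ideal execution uses the matrices only through $\boldsymbol\tau_i=\mathbf A\mathbf p_i+\mathbf B\mathbf e_i$ for nodes that have joined. Each column of $\mathbf B$ is used once. Given the history, $\mathbf A$ and the unused columns of $\mathbf B$ are therefore independent and uniform. There are three cases for a non-genuine packet.

- If $c_i\ne0$ for a node that has not joined, the correct tag contains the independent term $c_i\mathbf B\mathbf e_i$.
- Otherwise, if $\mathbf z:=\mathbf p-\sum_ic_i\mathbf p_i\neq\mathbf 0$, the correct tag is $\sum_ic_i\boldsymbol\tau_i+\mathbf A\mathbf z$.
- Otherwise, only the tag is wrong, and the check fails.

In the first two cases the unknown term has $\lambda$ independent entries, each uniform on a nontrivial subgroup of $\mathbb Z_M$. It is guessed with probability at most $2^{-\lambda}$. A union bound finishes the proof.

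## APPENDIX D
## PROOF OF THEOREM 5

*A slow itinerary.* By the minimality in (2), for each $e\le n$ there are nodes $i_{2e-1},i_{2e}$ with

$$(i_{2e-1},t_{e-1})\not\leadsto(i_{2e},t_e-1).$$

Put $i_j=i_{j-2}$ for $2n<j\le4n+1$. The *level* of a pair $(u,t)$ is the largest $j\le2n$ for which there is a chain

$$(i_1,s_1)\leadsto\cdots\leadsto(i_j,s_j)\leadsto(u,t),$$

or zero if there is none. By induction, $s_{2e}\ge t_e$ in any such chain. Hence all levels before time $t_n$ are below $2n$. Levels are nondecreasing along $\leadsto$. Moreover, node $i_{j+1}$ never has level exactly $j<2n$, since the chain could be extended.

*The costs.* Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For orthonormal $\mathbf u_1,\dots,\mathbf u_{4n}$, write $\xi_j=\mathbf u_j^\top\mathbf x$, and let $\xi_0$ be a constant. Define

$$\phi_j=(\xi_{j-1}-\xi_j)^2\quad(j\le4n),\qquad \phi_{4n+1}=(1-q)\xi_{4n}^2$$

$$f_i(\mathbf x)=\frac\sigma{2N}\|\mathbf x\|^2+\frac{L-\sigma}8\sum_{j:\,i_j=i}\phi_j .$$

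The Hessian of $F$ lies between $\sigma\mathbf I$ and $L\mathbf I$. Since $q+q^{-1}=2+4/(\kappa-1)$, the minimizer is $\mathbf x^\star=\xi_0\sum_jq^j\mathbf u_j$. Choose $\xi_0$ so that $\|\mathbf x^\star\|=R$.

Let $f_i^{(j)}$ be $f_i$ with all terms $\phi_{j'}$, $j'>j$, removed. If $i\ne i_{j+1}$, then $f_i-f_i^{(j)}$ is a quadratic form in $\xi_{j+1},\dots,\xi_{4n}$. At a point $\mathbf x$ orthogonal to $\mathbf u_{j+1},\dots,\mathbf u_{4n}$, the two functions thus have the same value and gradient. They also have the same proximal point, because that of $f_i^{(j)}$ lies in the span of $\mathbf x,\mathbf u_1,\dots,\mathbf u_j$.

*Queries reveal no later direction.* We claim that, before time $t_n$, queries at level $j$ are orthogonal to $\mathbf u_{j+1},\dots,\mathbf u_{4n}$.

In case (b), take $\mathbf u_j=\mathbf e_j$. By induction, queries and answers at level $j$ are supported on the first $j$ coordinates.

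In case (a), simulate the algorithm by answering queries at level $j$ with $f_i^{(j)}$. Its behavior at levels up to $j$ depends only on $\mathbf u_1,\dots,\mathbf u_j$. Choose $\mathbf u_{j+1}$ orthogonal to these vectors and to all queries at those levels, which the dimension permits. The previous step shows that the simulated answers are the true ones.

Every output before time $t_n$ therefore satisfies

$$\|\mathbf x-\mathbf x^\star\|^2\ge\xi_0^2\sum_{j=2n+1}^{4n}q^{2j}=\frac{R^2q^{4n}}{1+q^{4n}}$$

which proves (10).

On a shift-invariant schedule, the same two distinct nodes serve for every $e$. One holds the odd terms and the other the even terms. Each has $L_i=\sigma/N+(L-\sigma)/2$, and the other nodes have $L_i=\sigma/N$. These constants add up to $L$.

## APPENDIX E
## PROOF OF THEOREM 6

Use two new FCs in each round, and identify a payload with its coefficient vector in $\mathbb K^N$. Let $U_j$ be the span of $\mathbf e_1$ and all payloads broadcast by the FCs in the first $j$ rounds. It has at most $d=2mj+1$ generators. Node $i$ can only form vectors in $U_j+\mathbb K\mathbf e_i$. In particular, node 1 can form the sum only if $\mathbf 1\in U_j$.

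Let $h_j$ be the Hamming distance from $\mathbf 1$ to $U_j$, so that $h_0=N-1$. For each $j<n$, we choose the next round so that $h_{j+1}\ge h_j/20$.

*Counting patterns.* The *pattern* of $\mathbf z$ is $\{i:z_i=1\}$. A span with $d$ generators has at most $\Gamma^d$ patterns. Over $\mathbb Z_M$ this is immediate. Over a field, a pattern is determined by the affine set of coefficient tuples that satisfy its equations. That set is cut out by at most $d$ of the $N$ equations.

*One round.* Let $X$ and $Y$ be the sets of nodes heard by the two FCs. Then

$$U_{j+1}=U_j+V_X+W_Y .$$

Here $V_X$ is spanned by $m$ vectors supported on $X$ and, given the past, depends only on $X$. The same holds for $W_Y$ and $Y$.

Place each node independently and uniformly in $X\setminus Y$, $Y\setminus X$ or $X\cap Y$. Let $S$ be the complement of a pattern of $U_j$, so that $|S|\ge h_j$. Let $P$ and $P'$ be patterns of $U_j+V_X$ and $U_j+W_Y$. Put $E=(S\cap X)\setminus P$ and $E'=(S\cap Y)\setminus P'$. We want

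$$|S\cap X\cap Y|\ge\frac{|S|}4,\qquad |E\cap Y|\le|E\setminus Y|+\frac{|S|}{10},\qquad |E'\cap X|\le|E'\setminus X|+\frac{|S|}{10} \tag{12}$$

for all such choices.

Given $X$, the possible sets $E$ are fixed, and each of their elements lies in $Y$ independently with probability $1/2$. The same holds for $E'$ given $Y$. By Hoeffding's inequality, each single inequality in (12) fails with probability at most $e^{-|S|/200}$.

Inductively, $h_j\ge(N-1)/20^{n-1}\ge1000mn\ln\Gamma$. Also $2d+m\le4mn-1$. The total failure probability is thus at most

$$3\Gamma^{2d+m}e^{-h_j/200}\le3\Gamma^{-1-mn}<1 .$$

Fix $X,Y$ for which (12) always holds.

*The new distance.* Take any $\mathbf z=\mathbf u+\mathbf v+\mathbf w$ with $\mathbf u\in U_j$, $\mathbf v\in V_X$ and $\mathbf w\in W_Y$. Let $S=\{i:u_i\ne1\}$, and let $P,P'$ be the patterns of $\mathbf u+\mathbf v$ and $\mathbf u+\mathbf w$. Call $i$ an *error* if $z_i\ne1$.

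Every $i\in E\setminus Y$ is an error, since $w_i=0$ and $i\notin P$. Likewise, every $i\in E'\setminus X$ is an error. So is every $i\in S\cap X\cap Y$ outside $E\cup E'$: there $u_i+v_i=u_i+w_i=1$, and hence $z_i=2-u_i\ne1$.

These three sets are disjoint. By (12), their total size is at least

$$|E\setminus Y|+|E'\setminus X|+|S\cap X\cap Y|-|E\cap Y|-|E'\cap X|\ge\frac{|S|}4-\frac{|S|}5\ge\frac{h_j}{20}.$$

Therefore $h_n>0$, and $\mathbf 1\notin U_n$.

## APPENDIX F
## PROOF OF THEOREM 7

Use the same two FCs and the same deliveries in every round. Node 1 has $o_1=0$ and is heard by the first FC. For $i\ge2$, let $a_i=o_i$ if the first FC hears node $i$, and let $a_i=*$ otherwise. Define $b_i$ in the same way for the second FC.

Draw each $(a_i,b_i)$ independently and uniformly from its six possible values. Fix the coins of the algorithm so that it succeeds with probability at least $2/3$ under this distribution.

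One player knows $(a_i)$ and simulates the first FC and the nodes that it hears. A second player knows $(b_i)$ and does the same for the second FC. Nodes receive only the two broadcasts, so the simulation needs $2nB$ bits of communication. With one more bit, the first player announces the parity of $\sum_io_i$ inferred from the output of node 1. The inputs thus split into at most $2^{2nB+1}$ rectangles, on each of which the announced parity is constant.

Index rows and columns by $*,0,1$, and record $(-1)^{o_i}$ on the possible pairs:

$$\mathbf H=\begin{bmatrix}0&1&-1\\1&1&0\\-1&0&-1\end{bmatrix}.$$

Its eigenvalues are $0$ and $\pm\sqrt3$. A rectangle whose sides have indicator vectors $\mathbf f,\mathbf f'$ contributes at most

$$6^{-(N-1)}\big|\mathbf f^\top\mathbf H^{\otimes(N-1)}\mathbf f'\big|\le\Big(\frac{\sqrt3}2\Big)^{N-1}$$

to the correlation between the announced and true parities. That correlation is at least $1/3$. Hence

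$$2nB+1\ge(N-1)\log_2\frac2{\sqrt3}-\log_23$$

which implies $nB\ge N/10-2$.
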